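\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,mathtools,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{cite}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Neff}{N_{\mathrm{eff}}}
\newcommand{\old}{\mathrm{old}}
\newcommand{\new}{\mathrm{new}}

\begin{document}

\title{Bridges and Envelopes: Exact Layer-wise Information-Theoretic Bounds for Replay-Based Continual Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
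\maketitle

\begin{abstract}
A replay learner trains on a small buffer of old examples but is judged on the populations they came from. Gong, Zhang, Wen and Liu bounded the expected gap between the two risks, at any layer of a network, by a drift term plus a dependence term. Their bound conditions on the weights below that layer, as does the sharper sample-wise hierarchy of He and Goldfeld. We show that this conditioning can lose a polynomial factor, and we remove the loss without strengthening the sub-Gaussian assumption. The training representations may be recoupled to the lower weights in any way that preserves their joint law with the upper weights. The cheapest recoupling, a Schr\"odinger bridge, gives a bound that is never larger than either earlier one. Convexifying it gives an exact bound: for every learner, task sequence and layer, it equals the largest gap that the assumption allows. On a Gaussian stream with $T$ tasks, dimension $d$ and $m$ exemplars per task, our bound has the true order $T\sqrt d/m$, the He--Goldfeld bound has order $T\sqrt{d/m}$, and the drift--dependence bound is infinite. We also obtain the rate $1/m$, for all sub-Gaussian losses, when smooth invertible networks are trained by noiseless gradient descent with replay on inputs with smooth densities.
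\end{abstract}

\section{Introduction}
In continual learning (CL), tasks arrive one after another, and the data of a finished task are mostly discarded. Replay methods keep a few exemplars of each task and continue to train on them \cite{rebuffi,rolnick}. Since these exemplars are few and are used many times, the risk on the buffer can differ substantially from the risk on the past tasks. A generalization theory for replay has to control this difference.

Gong et al.\ \cite{gong} recently gave a layer-wise bound for it. They cut the network at a layer $l$, condition on the prefix $W_{1:l}$, and pay for two effects: the drift of the stored representations away from their populations, and the dependence among the training representations and the suffix $W_{l+1:L}$. In single-task learning, He and Goldfeld \cite{he} had obtained a hierarchy that treats one example at a time. Written for replay, their bound is the smaller of the two (Theorem~\ref{thm:compare}), so it is the one to improve on.

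Both bounds compare training and test representations separately for each value of the weights. The loss, however, does not see the prefix once the representation has been computed. Conditioning on the prefix exposes sampling fluctuations of order $m^{-1/2}$. These have random signs and may cancel in the expected gap, but a divergence charges for all of them. The obvious repair is to average over the prefix first. This fails, because the loss is assumed sub-Gaussian only for fixed weights, and a mixture of sub-Gaussian laws need not be sub-Gaussian.

We treat the two sides of the gap differently. On the test side we keep the conditioning, so that the assumption applies. On the training side only the joint law of the representation and the suffix matters, so we may couple the representation to the prefix however we like. We call such a coupling a \emph{bridge}. The earlier bounds use the coupling produced by the learner, and we use the cheapest one. A second gain comes from linearity: the train--test discrepancy can be split into pieces that are paid for separately. The best splitting defines the \emph{envelope}, and a duality argument shows that no further gain is possible.

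The paper makes the following contributions.
\begin{itemize}
\item We prove layer-wise bridge and envelope bounds, both nonincreasing in depth. The envelope bound is exact for every learner, task sequence and layer (Theorem~\ref{thm:main}).
\item We show that both bounds are at most those of \cite{he} and \cite{gong}. The comparison also removes the interaction term from the bound of \cite{gong} (Theorem~\ref{thm:compare}).
\item We evaluate the envelope at the input layer within a factor $\sqrt{\pi/2}$ for class-incremental streams. At the output layer we construct a bridge for every learner and use it to prove a $1/m$ rate for noiseless replay (Section~\ref{sec:smooth}).
\item We solve a Gaussian stream up to constants. There the bridge bound has the true order and improves on \cite{he} by a factor of at least $\sqrt m/2$ (Theorem~\ref{thm:gauss}).
\end{itemize}

\section{Related Work}
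\subsection{Replay-based continual learning}
Recent theory studies CL through feature learning \cite{ding} and algorithmic stability \cite{zheng}. Wen et al.\ \cite{wen} bound the replay gap by mutual information, by conditional mutual information and by loss-based quantities. Gong et al.\ \cite{gong} resolve the gap by layer. We adopt their setting and improve their main result, the Hierarchical Synergy--Drift Bound.

\subsection{Information-theoretic analysis}
The mutual-information bound \cite{russo,xu} has been sharpened through individual samples \cite{bu}, averaging over samples \cite{aminian}, supersamples \cite{steinke} and other changes of measure \cite{chu,liu}. The closest result to ours is the hierarchy of \cite{he}, which is constant across invertible layers. Our hierarchy can fall by a polynomial factor across such a layer.

Two earlier ideas are related to bridges. Prediction-based and loss-based bounds \cite{harutyunyan,wang,wen} also discard information about the weights, usually for bounded losses. Rate-distortion bounds \cite{sefidgaran} also replace the learner by a surrogate with a similar gap. A bridge preserves the gap exactly, for all losses at once. For Gaussian mean estimation with the squared loss, the $1/n$ rate was recovered in \cite{wu,zhou} by using properties of that loss. Our rates hold uniformly over sub-Gaussian losses of the network output.

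\subsection{Entropic transport and sub-Gaussian comparison}
Minimizing relative entropy under marginal constraints is the classical Schr\"odinger problem \cite{csiszar,leonard}. We are not aware of an earlier use of it in layer-wise generalization bounds. Our converse combines the Hahn--Banach theorem with the equivalence between sub-Gaussianity and transportation inequalities, due to Bobkov and G\"otze \cite{bobkov}; see also \cite{agrawal}. The formula at the input layer is a maximal correlation with a Gaussian variable, known as Fernique's functional \cite{vanhandel,khribch}, and its constant comes from a theorem of Zhang \cite{zhang}. Section~\ref{sec:smooth} uses the replace-one argument of \cite{bousquet} and the growth recursion of \cite{hardt}.

\section{Problem Setup and Layer-wise Bridges}

\textbf{Notations.}
All spaces are standard Borel, and logarithms are natural. We write $\Law(X)$ or $P_X$ for the distribution of $X$, $I(X;Y)$ for mutual information and $\KL$ for relative entropy. Vectors carry the Euclidean norm, and linear or bilinear maps the operator norm. We use $0\cdot\infty=0$ and $\inf\emptyset=\infty$.

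\subsection{Replay-Based Continual Learning}
There are $T\ge2$ tasks, with distributions $\mathcal D_1,\dots,\mathcal D_T$ on $\mathcal X\times\mathcal Y$. Each supplies $n$ i.i.d.\ examples, independently of the others. For $i<T$, the buffer retains a subset $S^i$ of size $m_i=m$, whose indices are uniform and independent of the data. The set $S^T$ contains all $m_T=n$ current examples. We assume $2\le m\le n$ and put
\[
\frac1{\Neff}\triangleq\sum_{i=1}^T\frac1{m_i}=\frac{T-1}{m}+\frac1n .
\]
List the members of $S^1,\dots,S^T$ in order of arrival as $Z_k=(X_k,Y_k)$, $k=1,\dots,N$. Let $i(k)$ be the task of $Z_k$, and let $\omega_k=1/m_{i(k)}$. The learner is any randomized procedure that outputs weights $W$. Its expected gap is
\begin{equation}
\gen_W\triangleq\E\bigg[\sum_{i=1}^T\int\ell(W,z)\,\mathcal D_i(dz)-\sum_{k=1}^N\omega_k\,\ell(W,Z_k)\bigg].
\end{equation}
The network computes $a_0(x)=x$ and $a_l(x)=\phi_l(W_la_{l-1}(x))$ for $1\le l\le L$. Its output is $f_W=a_L$, and the loss has the form $\ell(w,(x,y))=\ell(f_w(x),y)$.

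\begin{assumption}\label{ass}
For some $\sigma>0$, every $i$ and $P_W$-almost every $w$, the variable $\ell(w,Z)$ is $\sigma$-sub-Gaussian under $Z\sim\mathcal D_i$. As usual, the training and test losses are integrable.
\end{assumption}
We do not require $W$ to minimize the empirical risk. Nor do we require sub-Gaussianity under the replay centroids, which the proof in \cite{gong} uses.

\subsection{Layer-wise Distributions and Bridges}
Fix $l\in\{0,\dots,L\}$, and write $V=W_{1:l}$ for the prefix and $\Theta=W_{l+1:L}$ for the suffix. The suffix of a fixed $w$ is denoted by $\theta$. We omit the superscript $(l)$ when the layer is clear.

\emph{(i) Population and training laws.}
Let $P_{i,w}$ be the law of $(a_l(X),Y)$ for $(X,Y)\sim\mathcal D_i$ and weights $w$. It depends only on the prefix. Let $\bar U_i$ have law $P_{i,W}$ given $W$. Let $U_k=(a_l(X_k),Y_k)$, and let $Q_{k,W}$ be its law given $W$. The train--test discrepancy at layer $l$ is the signed measure
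\begin{equation}
\Delta^{(l)}\triangleq\sum_{k=1}^N\omega_k\big[\Law(\Theta,\bar U_{i(k)})-\Law(\Theta,U_k)\big].
\end{equation}

\emph{(ii) Heads.}
A \emph{head} is a measurable real function $F(\theta,u)$. It is \emph{$\sigma$-admissible} if $(w,(x,y))\mapsto F(\theta,(a_l(x),y))$ satisfies Assumption~\ref{ass}, and its gap is then $\gen(F)=\int F\,d\Delta^{(l)}$. Composing the loss with the layers above $l$ gives a $\sigma$-admissible head whose gap is $\gen_W$. At $l=L$, the heads are precisely the losses $\ell(\hat y,y)$.

\emph{(iii) The earlier quantities.}
The quantity in \cite[Theorem 1]{he} is, by the chain rule,
\[
\mathcal H_k^{(l)}\triangleq\E\,\KL(Q_{k,W}\|P_{i(k),W}).
\]
To state the bound of \cite{gong}, split $\mathbf U=(U_1,\dots,U_N)$ into the buffer block $\mathbf U_\old$ and the current block $\mathbf U_\new$. The replay centroid of task $i<T$ is $\bar Q_{i,V}=\frac1m\sum_{k:i(k)=i}P_{U_k|V}$. The decoupled reference is $\widetilde Q=\widetilde Q_\old\otimes\widetilde Q_\new$, where $\widetilde Q_\old=\bigotimes_{i<T}\bar Q_{i,V}^{\otimes m}$ and $\widetilde Q_\new=P_{T,W}^{\otimes n}$. Set
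\begin{gather*}
\mathcal K=\frac1{T-1}\sum_{i<T}\E\,\KL(\bar Q_{i,V}\|P_{i,W}),\qquad
\mathcal C=\E\,\KL(P_{\mathbf U|V}\|\widetilde Q),\\
\mathcal S=I(\mathbf U_\old;\Theta|V),\qquad
\mathcal P=I(\mathbf U_\new;\Theta|V),\qquad
\mathcal S+\mathcal P-\mathcal R=I(\mathbf U;\Theta|V).
\end{gather*}
Theorem IV.1 of \cite{gong} states that
\begin{equation}\label{eq:gong}
|\gen_W|\le(T-1)\sqrt{2\sigma^2\mathcal K}+\sqrt{\frac{2\sigma^2}{\Neff}(\mathcal S+\mathcal P-\mathcal R+\mathcal C)}.
\end{equation}
We also write $\mathcal C_\old=\E\,\KL(P_{\mathbf U_\old|V}\|\widetilde Q_\old)$ and $\mathcal C_\new=\E\,\KL(P_{\mathbf U_\new|V}\|\widetilde Q_\new)$.

\emph{(iv) Bridges.}
A \emph{bridge} for example $k$ is a Markov kernel $w\mapsto R_w$ with the following property: if $\tilde U$ has law $R_W$ given $W$, then $\Law(\Theta,\tilde U)=\Law(\Theta,U_k)$. The \emph{bridge cost} is
\begin{equation}
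\mathcal B_k^{(l)}\triangleq\inf_{R\text{ a bridge for }k}\ \E\,\KL(R_W\|P_{i(k),W}).
\end{equation}
Given $\Theta$, this is a Schr\"odinger problem. Its prescribed marginals are the laws of $V$ and $U_k$, and its reference is the law of $(V,\bar U_{i(k)})$.

\emph{(v) Envelope.}
A \emph{move} is a triple $(i,c,R)$, where $i$ is a task, $c$ is a bounded measurable real function of the weights, and $R$ is any Markov kernel from weights to representation--label pairs. Its signed measure $\mu$ and its price are given by
\begin{equation}\label{eq:move}
\int F\,d\mu=\E\Big[c(W)\int F(\Theta,u)\,(P_{i,W}-R_W)(du)\Big],\qquad
\mathrm{price}=\E\Big[|c(W)|\sqrt{2\KL(R_W\|P_{i,W})}\Big].
\end{equation}
Let $\mathcal A_t$ be the set of sums of the measures of finitely many moves with total price at most $t$. The \emph{envelope} is
\begin{equation}
\mathcal E^{(l)}\triangleq\inf\big\{t>0:\ \Delta^{(l)}\text{ lies in the total-variation closure of }\mathcal A_t\big\}.
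\end{equation}
Neither $\mathcal B_k^{(l)}$ nor $\mathcal E^{(l)}$ depends on the loss used to evaluate the learner.

\section{An Exact Layer-wise Bound for Replay Generalization}
We first state the main theorem and compare it with the earlier bounds. We then examine the two ends of the network. Proofs are in Appendix~\ref{app:proofs}.

\subsection{Main Result: The Bridge--Envelope Bound}
\begin{restatable}[Hierarchical Bridge--Envelope Bound]{theorem}{thmmain}\label{thm:main}
Fix a learner, a task sequence and a layer $l\in\{0,\dots,L\}$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass},
\[
|\gen_W|\ \le\ \underbrace{\sigma\,\mathcal E^{(l)}}_{\textbf{envelope bound}}\ \le\ \underbrace{\sum_{k=1}^N\omega_k\sqrt{2\sigma^2\,\mathcal B_k^{(l)}}}_{\textbf{bridge bound}}.
\]
\item[(b)] The envelope bound is exact: $\sigma\mathcal E^{(l)}=\sup_F\gen(F)$, where $F$ ranges over the $\sigma$-admissible heads at layer $l$. The supremum is unchanged if $F$ must also be bounded and nonnegative.
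\item[(c)] For $l<L$, we have $\mathcal E^{(l+1)}\le\mathcal E^{(l)}$ and $\mathcal B_k^{(l+1)}\le\mathcal B_k^{(l)}$ for every $k$.
\end{enumerate}
\end{restatable}

To apply part (a), one need not solve an optimization problem, since any bridge gives a bound. Part (b) holds for each learner separately, which is stronger than minimax optimality. Suppose that a number $\mathsf G$ is computed from the learner, the network and the task distributions, and that $|\gen_W|\le\sigma\mathsf G$ for all losses satisfying Assumption~\ref{ass}. Then $\mathsf G\ge\mathcal E^{(L)}$. Thus no other divergence, conditioning or supersample construction gives a smaller loss-independent bound. The same holds if sub-Gaussianity is required for every $w$, because a null set can be deleted from the parameter space.

\begin{restatable}[Comparison with Earlier Bounds]{theorem}{thmcompare}\label{thm:compare}
At every layer,
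\begin{align*}
\sum_k\omega_k\sqrt{\mathcal B_k}\ \le\ \sum_k\omega_k\sqrt{\mathcal H_k}
\ &\le\ \sqrt{(T-1)^2\mathcal K+\frac{T-1}{m}(\mathcal S+\mathcal C_\old)}+\sqrt{\frac{\mathcal P+\mathcal C_\new}{n}}\\
&\le\ (T-1)\sqrt{\mathcal K}+\sqrt{\frac{\mathcal S+\mathcal P-\mathcal R+\mathcal C}{\Neff}}.
\end{align*}
\end{restatable}

After multiplication by $\sqrt{2\sigma^2}$, the second expression is the He--Goldfeld bound with replay weights, and the last is \eqref{eq:gong}. The third expression already sharpens \eqref{eq:gong} in its own terms. It contains no interaction term $\mathcal R$, and it divides the plasticity $\mathcal P$ by $n$ instead of by $\Neff<m/(T-1)$. The improvement in rate comes from the first inequality, as Section~\ref{sec:gauss} shows.

\begin{remark}[General representations]\label{rem:general}
The proofs of Theorem~\ref{thm:main}(a) and (b) use only that the representation is a measurable function of $(w,z)$ and that the suffix is a measurable function of $w$. They therefore cover arbitrary architectures. One may also take the loss value itself as the representation, with an empty suffix. The heads are then the losses $\psi\circ\ell$. By part (b), the resulting envelope bound is at most every bound that is valid under Assumption~\ref{ass} and does not increase when $\ell$ is replaced by $\psi\circ\ell$ with $\sigma$ fixed. Bounds built from the mutual information of evaluated losses have this monotonicity, by data processing.
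\end{remark}

\subsection{The Input and Output Layers}
At $l=0$ there is no prefix to recouple, so $\mathcal B_k^{(0)}=I(Z_k;W)$ and the bridge bound is that of \cite{bu}. The envelope can still be much smaller. Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. Put $\Psi(p)=\varphi(\Phi^{-1}(p))$, with $\Psi(0)=\Psi(1)=0$.

\begin{restatable}[Input-Layer Bound]{corollary}{corinput}\label{cor:input}
Let $l=0$. Suppose that $\frac1{m_i}\sum_{k:i(k)=i}Q_{k,w}$ has a density $r_{i,w}$ with respect to $\mathcal D_i$, and put
\[
\Lambda=\sum_{i=1}^T\E\int_0^\infty\Psi\big(\mathcal D_i(r_{i,W}>t)\big)\,dt .
\]
Then $\mathcal E^{(0)}\le\sqrt{\pi/2}\,\Lambda$. If the task distributions are mutually singular, as in class-incremental learning, then also $\mathcal E^{(0)}\ge\Lambda$.
\end{restatable}

For example, divide task $i$ into $m_i^2$ cells of equal probability. Let the learner record, independently for each task, the cell $A$ of one uniformly chosen member of $S^i$. Then $r_{i,W}=1-1/m_i+m_i\mathbf 1_A$. Since $\Psi(p)\le p\sqrt{2\log(1/p)}$, task $i$ contributes at most $2\sqrt{\log m_i}/m_i$ to $\Lambda$. On the other hand, $I(Z_k;W)=\int r_{i,W}\log r_{i,W}\,d\mathcal D_i\ge(\log m_i-1)/m_i$. The individual-sample bound therefore loses a factor of order at least $\sqrt m$.

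At $l=L$ the suffix is empty, and a bridge only has to reproduce the law of $U_k$. Write $W=\mathsf A_k(Z_k,\Omega_k)$, where $\Omega_k$ collects all other examples of the stream, the buffer indices and the learner's random seed. Then $Z_k\sim\mathcal D_{i(k)}$ is independent of $\Omega_k$.

\begin{restatable}[Output-Layer Bound]{corollary}{coroutput}\label{cor:output}
Let $l=L$, and let $W'=\mathsf A_k(Z_k',\Omega_k)$ for a fresh example $Z_k'\sim\mathcal D_{i(k)}$. Then
\[
\mathcal B_k^{(L)}\le\E\,\KL\big(P_{U_k|\Omega_k}\,\big\|\,P_{i(k),W'}\big).
\]
\end{restatable}

Both laws on the right describe the network output on a random example. In the first the network was trained on that example, and in the second it was not. The randomness of the example can keep their divergence small even when the learner is deterministic.

\section{Evaluating the Bridge Cost: A Gradient-Descent Instantiation}\label{sec:smooth}
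In \cite{gong}, the dependence term is evaluated for a noisy optimizer, while $\mathcal K$ and $\mathcal C$ remain in the bound. Corollary~\ref{cor:output} allows us to bound the whole gap, with no injected noise and with all layers of a feature map trained. The idea is to reproduce the influence of an example on its own prediction by a small displacement of the input.

\begin{restatable}[Smooth Replay Bound]{theorem}{thmsmooth}\label{thm:smooth}
Let $\mathcal X=\mathbb R^d$, let the weights range over $\mathbb R^q$, and let $\beta\ge0$ and $\kappa\ge1$. Suppose the following.
\begin{enumerate}
\item[(i)] Given the task and the label, $X$ has a positive $C^2$ density $p$ with $\nabla^2\log p\succeq-\beta I$.
\item[(ii)] $f_w=\pi\circ h_w$, where $\pi$ is a fixed measurable map, $(w,x)\mapsto h_w(x)$ is $C^2$, and each $h_w$ is a diffeomorphism of $\mathbb R^d$. The norms of $(\nabla_xh)^{-1}$, $\nabla_wh$, $\nabla^2_{xx}h$ and $\nabla^2_{wx}h$ are at most $\kappa$.
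\item[(iii)] There are numbers $\varepsilon_i\le1/(6\kappa^4)$ such that, for each $k$ and each value of $\Omega_k$, the map $(x,y)\mapsto\mathsf A_k((x,y),\Omega_k)$ is $C^1$ in $x$, and both the norm of its Jacobian in $x$ and the diameter of its range are at most $\varepsilon_{i(k)}$.
\end{enumerate}
Then $\mathcal B_k^{(L)}\le\kappa^8(\beta+12d)\,\varepsilon_{i(k)}^2$. Hence, under Assumption~\ref{ass},
\[
|\gen_W|\le\sigma\kappa^4\sqrt{2\beta+24d}\ \sum_{i=1}^T\varepsilon_i .
\]
\end{restatable}

The loss need not be continuous, so the result includes the classification error. Condition (i) holds for any distribution convolved with $\mathcal N(0,\beta^{-1}I)$, $\beta>0$. Condition (ii) holds, with $\kappa$ depending on depth and dimension, for compositions of residual blocks $x\mapsto x+M_2\tanh(M_1\tanh x)$ with $d\times d$ matrices $M_j=\tanh(W_j)/(2d)$, where $\tanh$ acts entrywise. The next result verifies (iii).

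\begin{restatable}[Noiseless Gradient Replay]{corollary}{corgd}\label{cor:gd}
Assume (i) and (ii) of Theorem~\ref{thm:smooth}. Let the training loss $\tilde\ell(w,(x,y))$ be $C^2$ in $(w,x)$, with $\nabla_w\tilde\ell$, $\nabla^2_{ww}\tilde\ell$ and $\nabla^2_{wx}\tilde\ell$ of norm at most $\kappa$. Let $J_t$ be the average of the $t$ empirical $\tilde\ell$-risks on $S^1,\dots,S^{t-1}$ and on the full dataset of task $t$. From a data-independent initialization, run $w_r=w_{r-1}-\eta_r\nabla J_{t(r)}(w_{r-1})$ on a fixed finite schedule of tasks $t(r)$ and step sizes $\eta_r\ge0$. Put $\gamma=2(e^{\kappa\sum_r\eta_r}-1)$. If $m\ge6\kappa^4\gamma$, then under Assumption~\ref{ass} the final iterate satisfies
\[
|\gen_W|\le\sigma\gamma\kappa^4\sqrt{2\beta+24d}\,\Big(\frac{T-1}{m}+\frac1n\Big).
\]
\end{restatable}

\section{A Controlled Gaussian Stream}\label{sec:gauss}
We now compare the bounds on a stream where all of them can be evaluated. In task $i$, draw a label $Y$ from a finite set, and independently draw $G\sim\mathcal N(0,I_d)$. The input is $X=(\mu_i+s_Y+G,\,e_i)$, where $s_y\in\mathbb R^d$ is a known class code, $\mu_i$ is an unknown task shift, and $e_i$ is the $i$th basis vector of $\mathbb R^T$. The network has one linear layer $W_1=[I_d,-b_1,\dots,-b_T]$, so its output is $\mu_i+s_Y+G-b_i$. The learner chooses the offsets $b_i$ to minimize the final replay risk for the training loss $\|\hat y-s_y\|^2$.

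\begin{restatable}[Separation of Rates]{theorem}{thmgauss}\label{thm:gauss}
On this stream the following hold.
\begin{enumerate}
\item[(a)] The bridge bound at the output layer is optimal within a constant factor:
\[
\frac{\sqrt{2d/\pi}}{\Neff}\le\mathcal E^{(1)}\le\sum_k\omega_k\sqrt{2\mathcal B_k^{(1)}}\le\frac{2\sqrt d}{\Neff}.
\]
The gap of the loss $\|\hat y-s_y\|$ is at least the leftmost expression.
\item[(b)] For both $l=0$ and $l=1$,
\[
\sum_k\omega_k\sqrt{2\mathcal H_k^{(l)}}\ge\sqrt d\,\Big(\frac{T-1}{\sqrt m}+\frac1{\sqrt n}\Big).
\]
Moreover, $\mathcal E^{(0)}$ is at least $\sqrt{2/\pi}$ times the right side.
\item[(c)] The bound \eqref{eq:gong} is infinite at both layers. At $l=1$, its drift term alone is at least $\sigma(T-1)\sqrt{d/m}$.
\end{enumerate}
\end{restatable}

The He--Goldfeld bound thus exceeds the bridge bound by a factor of at least $\sqrt m/2$. By the statement about $\mathcal E^{(0)}$, the rate $m^{-1/2}$ is unavoidable here for any loss-independent bound that applies to all sub-Gaussian functions of $(w,z)$. The faster rate comes from the architecture. The layer is invertible on each task and loses no information about the example, but the loss has no access to its weights.

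\section{Limitations}
Exactness means that the learner is held fixed while the evaluation loss varies under Assumption~\ref{ass}. For a particular loss, further information can give a smaller bound. Examples are a known range, a Lipschitz constant, or the fact that the learner minimizes that same loss. In particular, we do not claim to dominate the fast-rate bounds for bounded losses in \cite{wang,wen}. Like \eqref{eq:gong}, our results concern the expected gap and do not control its fluctuations. The envelope is a variational quantity that we evaluate only in special cases, and we report no experiments. Corollary~\ref{cor:gd} needs smooth invertible features, and its constant is exponential in the total step length over all tasks.

\section{Conclusion}
We determined the best loss-independent layer-wise bound on the expected replay gap under the sub-Gaussian assumption. It is obtained by recoupling the training representations to the prefix and then convexifying. Recoupling alone improves on the earlier layer-wise bounds, and it can change the dependence on memory from $m^{-1/2}$ to $m^{-1}$. Constructing inexpensive bridges for nonsmooth networks and long training runs remains open.

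\appendices
\section{Prerequisite Definitions and Lemmas}

\begin{definition}[Sub-Gaussian variable]
An integrable real variable $X$ is called $\sigma$-sub-Gaussian when $\E e^{\lambda(X-\E X)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.
\end{definition}

\begin{lemma}[Transportation inequality; Lemma 4.18 in \cite{blm}]\label{lem:transport}
If $f$ is $\sigma$-sub-Gaussian under $P$ and $\KL(R\|P)<\infty$, then $|\int f\,d(R-P)|\le\sigma\sqrt{2\KL(R\|P)}$.
\end{lemma}

\begin{lemma}[Properties of relative entropy \cite{pw}]\label{lem:kl}
Relative entropy is convex, and it does not increase when both arguments are pushed through the same measurable map. It also satisfies the following.
\begin{enumerate}
\item[(a)] If $Q$ has marginals $Q_j$, then $\sum_j\KL(Q_j\|P_j)\le\KL(Q\|\bigotimes_jP_j)$.
\item[(b)] If $W=(V,\Theta)$ and the kernel $\rho_V$ depends only on $V$, then
\[
\E\,\KL(P_{U|W}\|\rho_V)=I(U;\Theta|V)+\E\,\KL(P_{U|V}\|\rho_V).
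\]
\end{enumerate}
\end{lemma}

\begin{lemma}[Theorem 1 in \cite{zhang}]\label{lem:zhang}
If $X$ is centered and $1$-sub-Gaussian and $G\sim\mathcal N(0,1)$, then $\E g(X)\le\E g(\sqrt{\pi/2}\,G)$ for every convex $g$ for which both expectations exist.
\end{lemma}

The next lemma is an instance of the classical relation between the dispersive and convex orders \cite{shaked}. We write $[x]_M=\max\{-M,\min\{x,M\}\}$.

\begin{lemma}[Clipping]\label{lem:clip}
If $X$ is $\sigma$-sub-Gaussian, then so is $[X]_M$ for every $M>0$.
\end{lemma}
\begin{proof}
Let $A$ and $B$ be the centered versions of $[X]_M$ and $X-[X]_M$. Both are nondecreasing functions of $X$. For any $\lambda$, the variables $e^{\lambda A}$ and $\lambda B$ are therefore monotone in $X$ in the same direction. Chebyshev's association inequality gives $\E[e^{\lambda A}\lambda B]\ge0$. Hence
\[
\E e^{\lambda A}\le\E[e^{\lambda A}(1+\lambda B)]\le\E e^{\lambda(A+B)}\le e^{\lambda^2\sigma^2/2}.\qedhere
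\]
\end{proof}

\begin{lemma}[Small displacements]\label{lem:displace}
Let $X$ have a positive $C^2$ density $p$ on $\mathbb R^d$ with $\nabla^2\log p\succeq-\beta I$, where $\beta\ge0$. Let $v:\mathbb R^d\to\mathbb R^d$ be $C^1$, with $\|v\|\le a$ and $\|\nabla v\|\le b\le1/2$ everywhere. Then
\[
\KL\big(\Law(X+v(X))\,\|\,\Law(X)\big)\le\beta a^2+\tfrac43db^2 .
\]
\end{lemma}
\begin{proof}
Since $v$ is a contraction, the maps $x\mapsto x\pm v(x)$ are $C^1$ diffeomorphisms with positive Jacobian determinant. By a change of variables, the two corresponding divergences are
\[
D_\pm=\E\big[\log p(X)-\log p(X\pm v(X))-\log\det(I\pm\nabla v(X))\big].
\]
Each integrand is a log-likelihood ratio evaluated under its numerator, so its negative part is integrable. We may therefore add the two expectations:
\[
D_++D_-=\E\big[2\log p(X)-\log p(X+v)-\log p(X-v)-\log\det(I-(\nabla v)^2)\big].
\]
The function $\log p+\frac\beta2\|\cdot\|^2$ is convex, so the first three terms sum to at most $\beta a^2$. All singular values of $I-(\nabla v)^2$ are at least $1-b^2$, so the last term is at most $-d\log(1-b^2)\le\frac43db^2$. The claim follows because $D_-\ge0$.
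\end{proof}

\section{Omitted Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\thmmain*
\begin{proof}
By rescaling the heads, we may assume that $\sigma=1$.

\emph{Step 1: every admissible head satisfies $|\gen(F)|\le\mathcal E$.}
Assume that $\mathcal E<\infty$, and first let $F$ be bounded. For a move of finite price, apply Lemma~\ref{lem:transport} inside the expectation in \eqref{eq:move}. This shows that $|\int F\,d\mu|$ is at most the price. Hence $|\int F\,d\mu|\le t$ for all $\mu\in\mathcal A_t$. Because $F$ is bounded, the inequality extends to the total-variation closure of $\mathcal A_t$, which contains $\Delta$ whenever $t>\mathcal E$. Thus $|\gen(F)|\le\mathcal E$.

For a general admissible $F$, the head $[F]_M$ is admissible by Lemma~\ref{lem:clip}. Dominated convergence gives $\gen([F]_M)\to\gen(F)$ as $M\to\infty$. This proves the claim, and with it the first inequality in (a).

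\emph{Step 2: a separating head.}
For (b), the case $\mathcal E=0$ is settled by $F=0$. Otherwise fix $0<t<\mathcal E$, and let
\[
\nu=\sum_i\Law(\Theta,\bar U_i)+\sum_k\Law(\Theta,U_k).
\]
A move of finite price has $R_W\ll P_{i,W}$ almost surely on $\{c(W)\ne0\}$, so its measure is absolutely continuous with respect to $\nu$. We may thus regard $\Delta$ and the members of $\mathcal A_t$ as elements of $L^1(\nu)$, whose norm is the total-variation norm.

Multiplying $c$ by a real number $s$ multiplies the measure of a move by $s$ and its price by $|s|$. Hence $\mathcal A_t$ is convex and symmetric, and it contains $0$. Its closure does not contain $\Delta$. By the Hahn--Banach theorem and the duality $L^1(\nu)^*=L^\infty(\nu)$, there is a bounded measurable $F$ with $0\le\sup_{\mu\in\mathcal A_t}\int F\,d\mu<\int F\,d\Delta$. After multiplying $F$ by a positive constant, we have
\begin{equation}\label{eq:separate}
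\sup_{\mu\in\mathcal A_t}\int F\,d\mu\le t<\int F\,d\Delta .
\end{equation}
Rescaling $c$ now shows that every move of finite price satisfies
\begin{equation}\label{eq:price}
\int F\,d\mu\le\mathrm{price}.
\end{equation}

\emph{Step 3: the separating head is admissible.}
Fix a task $i$ and a rational number $\lambda$. Let $R_w$ be the probability measure proportional to $e^{\lambda F(\theta,u)}P_{i,w}(du)$, and put
\[
g(w)=\int F(\theta,u)\,(R_w-P_{i,w})(du),\qquad D(w)=\KL(R_w\|P_{i,w}).
\]
Both functions are bounded and measurable. Apply \eqref{eq:price} to the move $(i,c,R)$ with $c=-\mathrm{sign}(g)\,\mathbf 1\{|g|>\sqrt{2D}\}$. This gives $\E\big(|g(W)|-\sqrt{2D(W)}\big)_+\le0$, so $|g|\le\sqrt{2D}$ almost surely. By the definition of $R_w$, for almost every $w$,
\[
\log\int e^{\lambda F(\theta,\cdot)}\,dP_{i,w}-\lambda\int F(\theta,\cdot)\,dP_{i,w}
=\lambda g(w)-D(w)\le|\lambda|\sqrt{2D(w)}-D(w)\le\frac{\lambda^2}{2}.
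\]
Outside one null set, this holds for all $i$ and all rational $\lambda$, and then for all real $\lambda$ by continuity. Thus $F$ is admissible. Since $\Delta$ has total mass zero, $F+\sup|F|$ is a bounded nonnegative admissible head with the same gap, which exceeds $t$ by \eqref{eq:separate}. Letting $t\uparrow\mathcal E$ and using Step 1 proves (b), including the case $\mathcal E=\infty$.

\emph{Step 4: the bridge bound.}
We may assume that every $\mathcal B_k$ is finite. For each $k$, choose a bridge $R^k$ of finite cost. By the definition of a bridge, the move $(i(k),\omega_k,R^k)$ has measure
\[
\omega_k\big[\Law(\Theta,\bar U_{i(k)})-\Law(\Theta,U_k)\big].
\]
These measures sum to $\Delta$. By Jensen's inequality, their total price is at most $\sum_k\omega_k\big(2\,\E\,\KL(R^k_W\|P_{i(k),W})\big)^{1/2}$. Taking the infimum over the bridges completes (a).

\emph{Step 5: monotonicity.}
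Let $\tau_w(a,y)=(\phi_{l+1}(w_{l+1}a),y)$. Composing an admissible head at layer $l+1$ with $\tau_w$ gives an admissible head at layer $l$ with the same gap. So $\mathcal E^{(l+1)}\le\mathcal E^{(l)}$ by (b).

Next, let $R$ be a bridge at layer $l$, and push $R_w$ through $\tau_w$. The pair $(w_{l+2:L},\tau_w(u))$ is a function of $(w_{l+1:L},u)$, so the result is a bridge at layer $l+1$. The map $\tau_w$ also sends $P_{i,w}^{(l)}$ to $P_{i,w}^{(l+1)}$. Data processing gives $\mathcal B_k^{(l+1)}\le\mathcal B_k^{(l)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:compare}}
\thmcompare*
\begin{proof}
The kernel $w\mapsto Q_{k,w}$ is a bridge, so $\mathcal B_k\le\mathcal H_k$. This gives the first inequality.

The decoupled reference depends only on $V$. By Lemma~\ref{lem:kl}(b),
\begin{align*}
x&\triangleq\E\,\KL(P_{\mathbf U_\old|W}\|\widetilde Q_\old)=\mathcal S+\mathcal C_\old,\\
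y&\triangleq\E\,\KL(P_{\mathbf U_\new|W}\|\widetilde Q_\new)=\mathcal P+\mathcal C_\new .
\end{align*}
The two parts of the same lemma give
\begin{equation}\label{eq:xy}
x+y\le\E\,\KL(P_{\mathbf U|W}\|\widetilde Q)=\mathcal S+\mathcal P-\mathcal R+\mathcal C .
\end{equation}

For the second inequality, we may assume that $x$, $y$ and $\mathcal K$ are finite. For a buffered example $k$ of task $i$, we then have $Q_{k,W}\ll\bar Q_{i,V}\ll P_{i,W}$ almost surely, and
\[
\mathcal H_k=\E\,\KL(Q_{k,W}\|\bar Q_{i,V})+\E\log\frac{d\bar Q_{i,V}}{dP_{i,W}}(U_k).
\]
The last logarithm is a function of $(V,U_k)$, and it is integrable because $P_{U_k|V}\le m\bar Q_{i,V}$. By the definition of the centroid, its expectations sum over the examples of task $i$ to $m\,\E\,\KL(\bar Q_{i,V}\|P_{i,W})$. Lemma~\ref{lem:kl}(a) therefore yields
\[
\sum_{k:i(k)<T}\mathcal H_k\le x+m(T-1)\mathcal K,\qquad\sum_{k:i(k)=T}\mathcal H_k\le y .
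\]
The two blocks have $m(T-1)$ and $n$ terms. Applying Cauchy--Schwarz to each gives
\[
\sum_k\omega_k\sqrt{\mathcal H_k}\le\sqrt{(T-1)^2\mathcal K+\frac{T-1}{m}x}+\sqrt{\frac yn},
\]
which is the second inequality.

Finally, by $\sqrt{a+b}\le\sqrt a+\sqrt b$ and Cauchy--Schwarz, the right side is at most $(T-1)\sqrt{\mathcal K}+\sqrt{(x+y)/\Neff}$. The third inequality now follows from \eqref{eq:xy}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:input}}
\corinput*
\begin{proof}
Choose the densities jointly measurable in $(w,z)$. For a bounded head $F$, let $f_{i,w}=\int F(w,\cdot)\,d\mathcal D_i-F(w,\cdot)$. Writing $r=\int_0^\infty\mathbf 1\{r>t\}\,dt$ and using Fubini's theorem, we get
\begin{equation}\label{eq:cake}
\gen(F)=\sum_i\E\int f_{i,W}\,r_{i,W}\,d\mathcal D_i
=\sum_i\E\int_0^\infty\Big(\int_{\{r_{i,W}>t\}}f_{i,W}\,d\mathcal D_i\Big)dt .
\end{equation}

Let $f$ be centered and $1$-sub-Gaussian, and let $A$ be an event of probability $p\in(0,1)$. Put $c_0=\sqrt{\pi/2}$ and $s=\Phi^{-1}(1-p)$. By Lemma~\ref{lem:zhang},
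\[
\E[f\mathbf 1_A]\le c_0sp+\E(f-c_0s)_+\le c_0\big(sp+\E(G-s)_+\big)=c_0\Psi(p).
\]
The two ends of this chain vanish when $p\in\{0,1\}$. Substituting in \eqref{eq:cake} and using Theorem~\ref{thm:main}(b) proves the upper bound.

For the lower bound, fix $i$ and $w$. Let $Z\sim\mathcal D_i$, and let $\zeta$ be independent and uniform on $(0,1)$. The randomized rank
\[
\chi=\mathcal D_i\{z:r_{i,w}(z)<r_{i,w}(Z)\}+\zeta\,\mathcal D_i\{z:r_{i,w}(z)=r_{i,w}(Z)\}
\]
is uniform, so $G=\Phi^{-1}(\chi)$ is standard Gaussian. With $p=\mathcal D_i(r_{i,w}>t)$, the events $\{r_{i,w}(Z)>t\}$ and $\{\chi>1-p\}$ agree almost surely.

Define $f_{i,w}(Z)$ by integrating $[G]_M$ over $\zeta$. This function is jointly measurable, bounded and centered. It is $1$-sub-Gaussian by Lemma~\ref{lem:clip} and Jensen's inequality. The tasks are carried by disjoint sets, so we can define one $1$-admissible head by $F(w,z)=-f_{i,w}(z)$ on the set carrying task $i$, and $F=0$ elsewhere. By the symmetry of $G$, the inner integral in \eqref{eq:cake} equals
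\[
\E\big[[G]_M\mathbf 1\{G>|\Phi^{-1}(p)|\}\big].
\]
This is nonnegative and increases to $\Psi(p)$ as $M\to\infty$. Monotone convergence and Theorem~\ref{thm:main}(b) give $\mathcal E^{(0)}\ge\Lambda$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:output}}
\coroutput*
\begin{proof}
Let $R_w$ be the law of $U_k=(f_W(X_k),Y_k)$ given $W'=w$. Since $W'$ has the same law as $W$, we have $\E R_W=\E R_{W'}=\Law(U_k)$. The suffix is empty, so $R$ is a bridge, and its cost is $\E\,\KL(R_{W'}\|P_{i(k),W'})$.

The weights $W'$ are a function of $(Z_k',\Omega_k)$, and the law of $U_k$ given this pair is $P_{U_k|\Omega_k}$. Hence $R_{W'}=\E[P_{U_k|\Omega_k}\mid W']$. The claim follows from the convexity of relative entropy.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:smooth}}
\thmsmooth*
\begin{proof}
Fix $k$, the values of $\Omega_k$ and $Z_k'$, and a label $y$. Write $\varepsilon=\varepsilon_{i(k)}$, $w'=\mathsf A_k(Z_k',\Omega_k)$ and $w(x)=\mathsf A_k((x,y),\Omega_k)$. Define
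\[
\tau_y(x)=h_{w'}^{-1}\big(h_{w(x)}(x)\big),\qquad v(x)=\tau_y(x)-x .
\]
By (ii), $h_{w'}^{-1}$ is $\kappa$-Lipschitz. Together with (iii), this gives
\[
\|v(x)\|\le\kappa\,\|h_{w(x)}(x)-h_{w'}(x)\|\le\kappa^2\varepsilon .
\]
Differentiating the identity $h_{w'}(\tau_y(x))=h_{w(x)}(x)$ yields
\[
\nabla v(x)=\big((\nabla_xh)_{w'}(\tau_y(x))\big)^{-1}
\Big[(\nabla_xh)_{w(x)}(x)-(\nabla_xh)_{w'}(\tau_y(x))+(\nabla_wh)_{w(x)}(x)\,\nabla w(x)\Big].
\]
The difference of the first two terms in the bracket has norm at most $\kappa\varepsilon+\kappa\cdot\kappa^2\varepsilon$, and the third term has norm at most $\kappa\varepsilon$. Therefore $\|\nabla v\|\le3\kappa^4\varepsilon\le1/2$.

Let $(X,Y)\sim\mathcal D_{i(k)}$. By construction, $P_{U_k|\Omega_k}$ is the law of $(f_{w'}(\tau_Y(X)),Y)$, while $P_{i(k),w'}$ is the law of $(f_{w'}(X),Y)$. Use data processing, condition on $Y$, and apply Lemma~\ref{lem:displace}. This gives
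\[
\KL(P_{U_k|\Omega_k}\|P_{i(k),w'})\le\beta\kappa^4\varepsilon^2+12d\kappa^8\varepsilon^2\le\kappa^8(\beta+12d)\varepsilon^2 .
\]
Corollary~\ref{cor:output} gives the bound on $\mathcal B_k^{(L)}$. The weights $\omega_k$ sum to one within each task, so Theorem~\ref{thm:main}(a) and Remark~\ref{rem:general} give the bound on the gap.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:gd}}
\corgd*
\begin{proof}
Each $J_t$ is a convex combination of training losses, so its Hessian has norm at most $\kappa$. A member of $S^i$ has weight $0$ in $J_t$ for $t<i$, weight $1/(in)$ for $t=i$, and weight $1/(tm)$ for $t>i$. In every case its weight is at most $1/m_i$.

Let $\rho_r$ be the distance between the $r$th iterates of two runs that differ only in this example. Then $\rho_0=0$ and
\[
\rho_r\le(1+\kappa\eta_r)\rho_{r-1}+2\kappa\eta_r/m_i .
\]
Equivalently, $\rho_r+2/m_i\le(1+\kappa\eta_r)(\rho_{r-1}+2/m_i)$, so $\rho_r\le\gamma/m_i$ for all $r$.

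The iterates are $C^1$ in the input $x$ of the example. Differentiating the update and using $\|\nabla^2_{wx}\tilde\ell\|\le\kappa$ shows that $\|\nabla_xw_r\|$ satisfies the same recursion, also starting from zero. Thus condition (iii) holds with $\varepsilon_i=\gamma/m_i\le1/(6\kappa^4)$, and Theorem~\ref{thm:smooth} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}
\thmgauss*
\begin{proof}
Let $G_k$ be the noise in $Z_k$, and let $\delta_i$ be the average noise over $S^i$. The learner outputs $b_i=\mu_i+\delta_i$, where $\delta_i\sim\mathcal N(0,I_d/m_i)$. At $l=1$, we describe an output--label pair by its label and its residual $\hat y-s_y$. Given $W$, these two are independent, and the label has its population law, for both training and test examples. The conditional laws of the residuals are
\begin{equation}\label{eq:residuals}
\text{test: }\ G-\delta_i\sim\mathcal N(-\delta_i,I_d),\qquad
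\text{training: }\ G_k-\delta_i\sim\mathcal N\big(0,(1-1/m_i)I_d\big).
\end{equation}
The second formula uses the independence of a Gaussian sample mean and its residuals. We also use
\begin{equation}\label{eq:gausskl}
2\KL\big(\mathcal N(u,\rho I_d)\,\|\,\mathcal N(u',I_d)\big)=\|u-u'\|^2+d(\rho-1-\log\rho)
\end{equation}
and $\E\|G\|\ge\E\|G\|_1/\sqrt d=\sqrt{2d/\pi}$.

\emph{Part (a).}
Put $\rho=(m_i-1)/(m_i+1)$. Let $R_w$ be obtained from $P_{i,w}$ by multiplying the residual by $\sqrt\rho$. Averaged over $W$, this residual is centered Gaussian with covariance $\rho(1+1/m_i)I_d=(1-1/m_i)I_d$, and it is independent of the label. Thus $R$ is a bridge for every example of task $i$. By \eqref{eq:gausskl},
\[
2\mathcal B_k^{(1)}\le d\Big[\frac{(1-\sqrt\rho)^2}{m_i}+\rho-1-\log\rho\Big].
\]
We have
\[
(1-\sqrt\rho)^2\le\frac{(1-\rho)^2}{4\rho}=\frac1{m_i^2-1},\qquad
\rho-1-\log\rho=\int_\rho^1\frac{1-u}{u}\,du\le\frac{(1-\rho)^2}{2\rho}=\frac2{m_i^2-1}.
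\]
Consequently,
\[
2\mathcal B_k^{(1)}\le\frac{d(2+1/m_i)}{m_i^2-1}\le\frac{2d}{m_i(m_i-1)}\le\frac{4d}{m_i^2}.
\]
Taking square roots and summing with the weights $\omega_k$ gives the upper bound.

Under $P_{i,w}$, the loss $\|\hat y-s_y\|=\|G-\delta_i\|$ is a $1$-Lipschitz function of a standard Gaussian vector. It is therefore $1$-sub-Gaussian \cite[Theorem 5.5]{blm}. By \eqref{eq:residuals}, its gap is
\[
\E\|G\|\sum_i\Big(\sqrt{1+1/m_i}-\sqrt{1-1/m_i}\Big)\ge\sqrt{2d/\pi}\,\sum_i\frac1{m_i},
\]
where we used $\sqrt{1+u}-\sqrt{1-u}\ge u$ on $[0,1]$. Theorem~\ref{thm:main}(a) completes the chain.

\emph{Part (b).}
By \eqref{eq:residuals} and \eqref{eq:gausskl},
\[
2\mathcal H_k^{(1)}=\frac d{m_i}+d\Big(-\frac1{m_i}-\log\Big(1-\frac1{m_i}\Big)\Big)=d\log\frac{m_i}{m_i-1}\ge\frac d{m_i}.
\]
For fixed weights, the layer is injective on the inputs of task $i$, so $\mathcal H_k^{(0)}=\mathcal H_k^{(1)}$. This proves the first claim.

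At $l=0$, the task $i$ and the noise $G$ are functions of the example, and $\delta_i$ is a function of $w$. Hence $F=-\langle G,\delta_i\rangle/\|\delta_i\|$, with $F=0$ when $\delta_i=0$, is a $1$-admissible head. Its test mean is zero, and its average over $S^i$ is $-\|\delta_i\|$. Theorem~\ref{thm:main}(b) gives
\[
\mathcal E^{(0)}\ge\sum_i\E\|\delta_i\|\ge\sqrt{2d/\pi}\,\sum_im_i^{-1/2}.
\]

\emph{Part (c).}
At $l=0$, the suffix $W$ is a function of $\mathbf U$ and has a nonatomic law. Hence $\mathcal S+\mathcal P-\mathcal R=I(\mathbf U;W)=\infty$. At $l=1$, the residuals of the current task sum to zero. This event is null under $\widetilde Q$, so $\mathcal C=\infty$. Finally, at $l=1$ we have $V=W$, and each centroid equals the training law in \eqref{eq:residuals}. The computation in part (b) gives $2\mathcal K=d\log\frac m{m-1}\ge d/m$.
\end{proof}

\end{document}
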